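\documentclass[11pt,letterpaper]{article}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Del}{\textsc{Delete}}

\title{Greedy Algorithms with Few Deletion Passes\\ for Maximizing Symmetric Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Zhang, Sun and Zhang proved that the greedy algorithm has ratio $\frac12(1-e^{-2})\approx0.432$ for a symmetric submodular function under a cardinality constraint $k$, provided that every round ends with a pass deleting the elements of negative marginal value. We ask how many of these passes are needed. With $d$ evenly spaced passes, the answer is a staircase: if $k^{1/(m+1)}\ll d\ll k^{1/m}$, the worst-case ratio lies asymptotically between $(1-e^{-(m+2)})/(m+2)$ and $1/(m+2)$. If $d=k^{o(1)}$, it equals $(1+o(1))\ln((d+1)\ln k)/\ln k$. In particular, plain greedy has ratio $(1+o(1))\ln\ln k/\ln k$. Its ratio tends to zero even for unweighted MAX-CUT, contrary to a guarantee stated in the literature. A constant ratio requires $k^{\Omega(1)}$ passes even if they are timed with full knowledge of the instance. In contrast, if each pass visits the elements in random order, one pass gives ratio $1/6$ and $O(1/\epsilon)$ passes give $0.432-\epsilon$.
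\end{abstract}

\section{Introduction}

A set function is submodular if an element contributes less to a larger set. The basic method for maximizing such a function over sets of size at most $k$ is the greedy algorithm. Its ratio is $1-e^{-1}$ for monotone functions \cite{NWF78}, but it can be as low as $1/k$ for the cut function of a directed graph \cite{FGNQR19}.

Symmetric submodular functions, such as the cut functions of undirected graphs and hypergraphs, behave better. Feldman \cite{Fel17} obtained the ratio $0.432$ for them by a continuous greedy algorithm that also decreases harmful coordinates. Wan, Zhang, Sun and Zhang \cite{WZSZ24} reached the same ratio with the ordinary greedy algorithm. Their only change is a procedure \Del, called after every round, which scans the current set in arbitrary order and drops each element whose marginal value is negative.

This raises the question of how much of the guarantee is due to \Del. The tight example in \cite{WZSZ24} does not tell, because nothing is ever deleted in it. The calls also have a cost: they account for the $k^2$ term in the query complexity of the fast algorithm of \cite{WZSZ24}. What ratio remains if \Del{} is called only $d$ times, or never?

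\subsection{Our Contributions}

We answer this question in three settings. Below, $a\ll b$ means $a=o(b)$ as $k\to\infty$.
\begin{enumerate}
\item For evenly spaced calls, the ratio jumps at $d=k^{1/2},k^{1/3},k^{1/4},\ldots$. For fixed $m\ge1$ and $k^{1/(m+1)}\ll d\ll k^{1/m}$, it lies between $(1-e^{-(m+2)})/(m+2)$ and $1/(m+2)$, up to $o(1)$. These intervals are pairwise disjoint. Thus $0.432$ requires $\Omega(k)$ calls, whereas $0.316$ requires only slightly more than $\sqrt k$. For $d=k^{o(1)}$, including plain greedy, we determine the ratio together with its leading constant.
\item For calls at arbitrary times, we construct one graph on which every schedule of $d$ calls fails. Exceeding $1/3$ by a constant takes $\Omega(k^{1/3})$ calls, and any constant ratio takes $k^{\Omega(1)}$. For $d=k^{o(1)}$, no schedule improves on even spacing by more than a factor $2+o(1)$.
\item The preceding bounds refer to the worst visiting order. If \Del{} uses a random order, then $d$ calls give the ratio $0.432-O(1/d)$. As a by-product, the query complexity $O(k^2+n\log\epsilon^{-1})$ of \cite{WZSZ24} becomes $O(k/\epsilon+n\log\epsilon^{-1})$.
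\end{enumerate}
Our guarantees hold for all non-negative symmetric submodular functions. Our hard instances are MAX-CUT instances and do not depend on tie-breaking. Table~\ref{tab:main} collects the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccccc}
\hline
Calls $d$ & Schedule & Order & Guarantee & Upper bound & Reference\\ \hline\hline
$k$ & Every round & Any & $0.432$ & $0.432$ & \cite{WZSZ24}\\ \hline
$k^{1/2}\ll d\ll k$ & Periodic & Worst & $0.316$ & $1/3$ & Cor.~\ref{cor:main}\\
$k^{1/3}\ll d\ll k^{1/2}$ & Periodic & Worst & $0.245$ & $1/4$ & Cor.~\ref{cor:main}\\
$k^{\frac1{m+1}}\ll d\ll k^{\frac1m}$ & Periodic & Worst & $\frac{1-e^{-(m+2)}}{m+2}$ & $\frac1{m+2}$ & Cor.~\ref{cor:main}\\
$k^{o(1)}$ & Periodic & Worst & $1/h$ & $1/h$ & Cor.~\ref{cor:main}\\
$0$ & -- & -- & $\frac{\ln\ln k}{\ln k}$ & $\frac{\ln\ln k}{\ln k}$ & Cor.~\ref{cor:main}\\ \hline
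$k^{o(1)}$ & Best & Worst & $1/h$ & $2/h$ & Thm.~\ref{thm:any}\\ \hline
$1\le d\le k$ & Evenly spaced & Random & $0.432-O(1/d)$ & $0.432$ \cite{WZSZ24} & Thm.~\ref{thm:random}\\ \hline
\end{tabular}
\caption{The ratio of greedy with $d$ calls to \Del, up to factors $1+o(1)$. Here $h=\ln k/\ln((d+1)\ln k)$.}
\label{tab:main}
\end{table}

\subsection{Related Work}

For symmetric submodular functions, a constant ratio above $1/2$ requires exponentially many queries even without constraints \cite{FMV11}. The ratio $0.432$ of \cite{Fel17,WZSZ24} was recently surpassed by continuous methods: Aggarwal and Du \cite{AD26} obtain $2\sqrt3-3-\epsilon\approx0.464$ for all non-negative submodular functions. We do not improve that ratio. Our subject is the greedy algorithm.

The closest work is \cite{WZSZ24}, whose key lemma is the starting point of our analysis. Chen and Kuhnle \cite{CK26} recover the ratio $0.432$ for greedy with pruning from a notion of curvature. We know of no earlier analysis with a limited number of passes. For plain greedy, Friedrich et al.\ \cite{FGNQR19} state the ratio $\frac12(1-e^{-2})$ for cardinality-constrained MAX-CUT on undirected graphs, as a consequence of a curvature bound. Theorem~\ref{thm:unweighted} is a counterexample to that statement.

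Gupta et al.\ \cite{GRST10} repair greedy solutions by running an algorithm for unconstrained maximization on them. That is a stronger operation than \Del, and our hardness results do not apply to it. Our analysis of the random order borrows the argument for Random Greedy \cite{BFNS14}, and the sampling step is from \cite{MBKVK15,BFS15}. Steering a MAX-CUT local search with auxiliary vertices of small weight is a familiar idea from lower bounds on its running time \cite{SY91,MT10}. Here we use it to bound the approximation ratio.

\subsection{Paper Structure}

Section~\ref{sec:pre} fixes the notation and recalls the facts we need. Section~\ref{sec:periodic} treats periodic schedules, Section~\ref{sec:any} arbitrary schedules, and Section~\ref{sec:random} the random visiting order. Section~\ref{sec:conclusion} lists the remaining gaps.

\section{Preliminaries}\label{sec:pre}

Throughout, $N$ is a set of $n$ elements and $f:2^N\to\mathbb R_{\ge0}$ is \emph{symmetric} and \emph{submodular}. That is, $f(S)=f(N\setminus S)$ and $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$. We write $f(u\mid S)=f(S+u)-f(S)$, $x_+=\max\{x,0\}$ and $[k]=\{1,\ldots,k\}$. The \emph{marginal value} of $u$ at $S$ is $f(u\mid S-u)$. The set $O$ maximizes $f$ among sets of size at most $k$.

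In MAX-CUT, $N$ is the vertex set of an undirected graph with non-negative edge weights, and $f(S)$ is the weight of the edges with exactly one end in $S$.

\subsection{Properties of Symmetric Submodular Functions}

Define $\mu(S)=\max_{R\subseteq S}f(R)$. The first lemma is Lemma~1 of \cite{WZSZ24}, stated without their assumption $\mu(S)=f(S)$.

\begin{lemma}\label{lem:sym}
For all $S,T\subseteq N$, we have $f(T)\le f(S\cup T)+\mu(S)$.
\end{lemma}
\begin{proof}
The set $T$ is the intersection of $S\cup T$ with the complement of $S\setminus T$. Submodularity, non-negativity and symmetry give $f(T)\le f(S\cup T)+f(S\setminus T)$.
\end{proof}

\begin{algorithm}[ht]
\ForEach{$u\in S$, in some visiting order}{
\lIf{$f(u\mid S-u)<0$}{$S\gets S-u$}}
\Return $S$\;
\caption{\Del$(S)$, from \cite{WZSZ24}}
\end{algorithm}

A call to \Del{} never decreases $f(S)$. We also use the following two known facts.

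\begin{lemma}[{\cite[Lemma 2]{WZSZ24}}]\label{lem:stable}
Every set $S$ returned by \Del{} satisfies $\mu(S)=f(S)$.
\end{lemma}

\begin{lemma}[\cite{BFNS14}]\label{lem:sample}
If $g$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $x$, then $\E[g(X)]\ge(1-x)g(\emptyset)$.
\end{lemma}

\section{Periodic Schedules}\label{sec:periodic}

This section analyzes greedy with evenly spaced calls. Section~\ref{sec:greedy} proves the guarantee. Section~\ref{sec:plain} gives a simple hard instance for $d=0$, and Section~\ref{sec:tight} builds one that withstands $d$ calls.

\subsection{The Greedy Algorithm}\label{sec:greedy}

Algorithm~\ref{alg:greedy} takes a \emph{schedule} $D\subseteq[k]$. For $D=\emptyset$ it is plain greedy. For $D=[k]$ it is the algorithm of \cite{WZSZ24}, except that it skips additions of zero gain. Given $0\le d<k$, put
\[
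p=d+1,\qquad \ell=\lfloor k/p\rfloor .
\]
The \emph{periodic schedule} is $D=\{\ell,2\ell,\ldots,d\ell\}$. Let $r(k,d)$ be its worst-case ratio over all functions, ties and visiting orders.

\begin{algorithm}[ht]
\KwIn{function $f$, cardinality $k$, schedule $D\subseteq[k]$.}
$S\gets\emptyset$\;
\For{$i=1$ to $k$}{
$u\gets\arg\max_{v\in N}f(v\mid S)$\;
\lIf{$f(u\mid S)>0$}{$S\gets S+u$}
\lIf{$i\in D$}{$S\gets\Del(S)$}}
\Return $S$\;
\caption{\textsc{Scheduled-Greedy}}\label{alg:greedy}
\end{algorithm}

Between two calls, the gains of the rounds are non-increasing, by submodularity. The next lemma uses this to bound the growth of $\mu$. It applies Lemma~\ref{lem:sym} to subsets of the greedy solution itself, once for each scale.

\begin{lemma}\label{lem:growth}
Let $S_0\subseteq\cdots\subseteq S_\ell$ arise from $\ell$ consecutive rounds with no call in between, and let $G=f(S_\ell)-f(S_0)$. If $m,\rho$ are positive integers with $\rho^m\ge\ell$, then
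\[
\mu(S_\ell)\le\mu(S_0)+m f(S_\ell)+\rho G .
\]
\end{lemma}
\begin{proof}
Put $S_i=S_\ell$ for $i>\ell$, and let $g_i=f(S_i)-f(S_{i-1})$. Let $t_0=0$ and $t_j=\rho^j$ for $j\in[m]$. Every element of $S_{t_j}\setminus S_{t_{j-1}}$ was a candidate in round $t_{j-1}+1$, so its marginal value at $S_{t_{j-1}}$ is at most $g_{t_{j-1}+1}$. For $R\subseteq S_{t_j}$, Lemma~\ref{lem:sym} and submodularity give
\[
f(R)\le\mu(S_{t_{j-1}})+f(S_{t_{j-1}}\cup R)
\le\mu(S_{t_{j-1}})+f(S_\ell)+(t_j-t_{j-1})\,g_{t_{j-1}+1}.
\]
For $j=1$ the last term is $\rho g_1$. For $j\ge2$ it is at most $\rho\sum_{\rho^{j-2}<i\le\rho^{j-1}}g_i$, since the gains are non-increasing. These ranges of indices are disjoint. Maximizing over $R$ and summing over $j\in[m]$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:guarantee}
For an integer $m\ge1$, let $c=m+2$ and $\lambda=k/\ell+\lceil\ell^{1/m}\rceil$. Then
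\[
r(k,d)\ge\frac1c\left(1-\left(1+\frac c\lambda\right)^{-p}\right)\ge\frac1{c+\lambda/p}.
\]
\end{theorem}
\begin{proof}
Let $v_i$ be the value of the solution after round $i\ell$, including the call in that round if there is one. Fix $i\in[p]$ and apply Lemma~\ref{lem:growth} to rounds $(i-1)\ell+1,\ldots,i\ell$, with $\rho=\lceil\ell^{1/m}\rceil$. The set $S_0$ is empty or was returned by \Del, so $\mu(S_0)=v_{i-1}\le v_i$. Also $f(S_\ell)\le v_i$ and $G\le v_i-v_{i-1}$.

Every element outside $S_\ell$ has marginal value at most $g_\ell\le G/\ell$. Hence $f(S_\ell\cup O)\le f(S_\ell)+kG/\ell$, and Lemmas~\ref{lem:sym} and~\ref{lem:growth} yield
\[
f(O)\le c\,v_i+\lambda(v_i-v_{i-1}).
\]
Equivalently, $(1+c/\lambda)(f(O)-cv_i)\le f(O)-cv_{i-1}$. Iterating from $v_0\ge0$ gives the first bound, since later rounds do not decrease the value. The second bound follows from $(1+x)^p\ge1+px$.
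\end{proof}

\subsection{An Unweighted Example for Plain Greedy}\label{sec:plain}

The term $mf(S_\ell)$ in Lemma~\ref{lem:growth} reflects a real phenomenon. Greedy can push one cut through many layers of a graph while gaining almost nothing.

\begin{theorem}\label{thm:unweighted}
For every $m\ge2$, there are a simple unweighted bipartite graph and a cardinality $k=m^{\Theta(m)}$ for which plain greedy obtains at most $e/(m+1)$ times the optimum.
\end{theorem}
\begin{proof}
Let $\rho=4m$ and $x_j=\rho^{m+1-j}$. Take layers $L_0,\ldots,L_{m+1}$ with $|L_j|=\rho^m(\rho+4)^j$. For $0\le j\le m$, cover $L_j\cup L_{j+1}$ by disjoint complete bipartite graphs, each with $x_{j+1}$ vertices in $L_j$ and $(\rho+4)x_{j+1}=x_j+4x_{j+1}$ vertices in $L_{j+1}$. The number of edges between these two layers is $E_j=(1+1/m)^jE_0$. Let $k=|L_0|+\cdots+|L_m|$.

Suppose that $S$ consists of $L_0,\ldots,L_{j-1}$ and a proper subset of $L_j$, where $j\le m$. The remaining vertices of $L_j$ have marginal value at least $4x_{j+1}$. Vertices of later layers have degree at most $(2+4/\rho)x_{j+1}\le3x_{j+1}$. So greedy takes $L_0,\ldots,L_m$ in this order and cuts $E_m\le eE_0$ edges. The feasible set $L_m\cup L_{m-2}\cup\cdots$ cuts all the edges, and there are at least $(m+1)E_0$ of them.
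\end{proof}

\subsection{A Nearly Tight Example for Algorithm~\ref{alg:greedy}}\label{sec:tight}

We now attach light auxiliary vertices to a layered graph. They make \Del{} pull the cut back to the first layer, after which greedy pushes it forward again. Each repetition gains very little.

\paragraph{Biases.}
It is convenient to allow a vertex $v$ to have a \emph{bias} $\beta(v)\ge0$, which is added to the cut value when $v\in S$. Biases are simulated in MAX-CUT as follows. Fix a small $\tau>0$. Replace each bias by pendant edges of total weight $\beta(v)$, each of weight less than $\tau$, and add $k$ isolated edges of weight $\tau$. In every round some isolated edge is untouched, so greedy never takes a pendant vertex. The isolated edges contribute at most $k\tau$ to the output, and they are used only when no other vertex has gain above $\tau$.

The gadget has integer parameters $m\ge1$, $P\ge1$, $q\ge4$ and $\rho$, subject to
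\[
\theta:=112\,mPq/\rho\le1/4 .
\]

\paragraph{The backbone.}
Let $L_0=\{s\}$, and let $L_j$ have $n_j=4\rho^{j-1}$ vertices for $j\in[m+1]$. Join each two consecutive layers by a complete bipartite graph with equal edge weights summing to $1$. Give each vertex of $L_{m+1}$ the bias $1/n_{m+1}$. The set $L_{m+1}\cup L_{m-1}\cup\cdots$ has at most $5\rho^m$ vertices and collects the entire backbone weight $m+2$.

Write $\sigma_j=|S\cap L_j|/|L_j|$ and $\sigma_{m+2}=0$. To the marginal value of $u\in L_j$, $j\ge1$, the backbone contributes
\begin{equation}\label{eq:backbone}
\tfrac12\rho^{-(j-1)}(1-\sigma_{j-1}-\sigma_{j+1}).
\end{equation}
To the marginal value of $s$ it contributes $1-2\sigma_1$.

\paragraph{The controllers.}
Each layer $j\in[m]$ has its own controller, whose index $j$ we suppress. Its vertex set $V_j$ consists of $L_j$, new \emph{guards} $\gamma_1,\ldots,\gamma_P$, and new sets $Y_1,Z_1,\ldots,Y_P,Z_P$ of size $qn_j$ each. Each $Z_i$ is divided among the vertices of $L_j$, so that every $u\in L_j$ \emph{owns} $q$ of its vertices. Define rewards $a(v)$ and symmetric penalties $\pi(v,w)$ as follows. All other penalties are zero.
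\[
\begin{array}{l|c}
\text{vertex}&a\\ \hline
u\in L_j&3+3/q\\
z\in Z_i&1+2/q\\
y\in Y_1&3\\
y\in Y_i,\ i\ge2&5\\
\gamma_i&qn_j
\end{array}
\qquad
\begin{array}{l|c}
\text{pairs}&\pi\\ \hline
u\in L_j\text{ and each vertex it owns}&2/q\\
\gamma_1\text{ and each vertex of }L_j&2\\
\gamma_i\text{ and each vertex of }Y_i&2\\
\text{a perfect matching of }Z_i\text{ with }Y_{i+1}\ (i<P)&2\\
\gamma_i\text{ and each vertex of }Y_{i+1}\cup Z_{i+1}\ (i<P)&4
\end{array}
\]
For each penalized pair, add an edge of weight $\rho^{-j}\pi(v,w)/2$. Let $e(v)=a(v)-\frac12\sum_w\pi(v,w)$. If $e(v)\ge0$, give $v$ the bias $\rho^{-j}e(v)$. Otherwise join $v$ to $s$ by an edge of weight $\rho^{-j}|e(v)|$. Then, whenever $s\in S$, the controller contributes
\begin{equation}\label{eq:control}
\rho^{-j}\kappa(v),\qquad\text{where }\kappa(v)=a(v)-\sum_{w\in S\cap V_j}\pi(v,w),
\end{equation}
to the marginal value of $v\in V_j$.

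The rewards of one controller sum to at most $8.5Pqn_j$, and its penalties to at most $13Pqn_j$. Its edges and biases therefore weigh at most $(8.5+\frac32\cdot13)Pqn_j\rho^{-j}=112Pq/\rho$. All the controllers together weigh at most $\theta$.

For $t\in[P]$, with $Z_0=\emptyset$, define
\[
K_j(t)=\{\gamma_t,\ldots,\gamma_P\}\cup Y_1\cup\cdots\cup Y_{t-1}\cup Z_{t-1},
\qquad A_j(t)=L_j\cup Y_t\cup Z_t .
\]
The controller will rest at $K_j(t)$ before its $t$-th use, during which greedy adds $A_j(t)$. Note that $K_j(t)$ contains no penalized pair.

\begin{lemma}\label{lem:controller}
Suppose that $K_j(t)\subseteq S\cap V_j\subseteq K_j(t)\cup A_j(t)$. Then:
\begin{enumerate}
\item[(a)] $\kappa(u)=1+(3-2\nu)/q$ for $u\in L_j$, where $\nu$ is the number of vertices of $S\cap Z_t$ owned by $u$;
\item[(b)] $1\le\kappa(v)\le1+2/q$ for $v\in Y_t\cup Z_t$;
\item[(c)] $\kappa(v)<0$ for $v\in V_j\setminus(K_j(t)\cup A_j(t))$.
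\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vertex $u$ pays a penalty of exactly $2$ to $K_j(t)$: to $\gamma_1$ if $t=1$, and to $Z_{t-1}$ otherwise. Its other penalties sum to $2\nu/q$.

(b) A vertex of $Z_t$ can pay only to its owner. A vertex of $Y_t$ pays $2$ to $\gamma_t$ and, if $t\ge2$, another $2$ to $Z_{t-1}$. This leaves exactly $1$.

(c) For $i>t$, a vertex of $Z_i$ pays $4$ to $\gamma_{i-1}$, and a vertex of $Y_i$ pays $6$ in total to $\gamma_{i-1}$ and $\gamma_i$. For $i\le t-2$, a vertex of $Z_i$ pays $2$ to $Y_{i+1}$. For $i<t$, the guard $\gamma_i$ pays $2qn_j$ to $Y_i$. Each payment exceeds the reward.
\end{proof}

A \emph{step} adds to $S$ a vertex of the gadget with the largest gain, provided that this gain is positive. A \emph{call} runs \Del{} in a fixed order that begins with $L_m,L_{m-1},\ldots,L_1$. For $0\le j\le m$, the gadget is at \emph{checkpoint} $j$ if, for some counters $t_1,\ldots,t_m\in[P]$,
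\[
S=\{s\}\cup\bigcup_{i=1}^mK_i(t_i)\cup\bigcup_{i=1}^jA_i(t_i).
\]
The steps leading from checkpoint $j-1$ to checkpoint $j$ form \emph{stage} $j$. A call \emph{interrupts} a stage if it comes after its first step and before its last. Let $I_j=[\rho^{-j},(1+3/q)\rho^{-j}]$.

\begin{lemma}\label{lem:gadget}
Starting from $S=\emptyset$, perform any sequence of steps and at most $P-1$ calls. As long as no stage is interrupted, the following hold.
\begin{enumerate}
\item[(a)] The first $1+mP$ steps add $s$ and the guards, which leads to checkpoint $0$. Calls during this time remove nothing.
\item[(b)] From checkpoint $j-1$, the next $(2q+1)n_j$ steps lead to checkpoint $j$, and their gains lie in $I_j$. At checkpoint $m$, no step is possible.
\item[(c)] A call at any checkpoint leads to checkpoint $0$.
\item[(d)] The value of $S$ is at most $1+\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
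(a) At $S=\emptyset$, the vertex $s$ has gain at least $1$ and every other vertex has gain at most $1/2+\theta$. So $s$ comes first. While $S$ consists of $s$ and some guards, every guard has marginal value $qn_j\rho^{-j}=4q/\rho\ge16/\rho$. By \eqref{eq:backbone} and \eqref{eq:control}, every other vertex outside $S$ has marginal value at most $1/(2\rho)+5/\rho$. The marginal value of $s$ is at least $1-\theta$. Hence the guards are added next and nothing is removed. This gives checkpoint $0$ with all counters equal to $1$.

(b) Suppose that $S$ consists of checkpoint $j-1$ and a proper subset of $A_j(t_j)$. Then $\sigma_{j-1}=1$ and $\sigma_{j+1}=0$, so \eqref{eq:backbone} vanishes on $L_j$. Consider a vertex outside $S\cup A_j(t_j)$. If it lies in $V_i$ with $i\le j$, its marginal value is negative by Lemma~\ref{lem:controller}(c). If it lies in $L_{m+1}$ or in $V_i$ with $i>j$, its marginal value is at most $\frac12\rho^{-j}+2\rho^{-j-1}<\rho^{-j}$.

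By Lemma~\ref{lem:controller}(a,b), the steps therefore first add all of $L_j$, each vertex with gain $(1+3/q)\rho^{-j}$. They then add $Y_{t_j}\cup Z_{t_j}$, with gains in $I_j$. At checkpoint $m$, the vertices of $L_{m+1}$ have marginal value $0$, and all other vertices outside $S$ have negative marginal value.

(c) Consider a call at checkpoint $j$. It visits $L_j,\ldots,L_1$ first. When it reaches $L_i$, we have $\sigma_{i-1}=1$ and, inductively, $\sigma_{i+1}=0$. By Lemma~\ref{lem:controller}(a) with $\nu=q$, each vertex of $L_i$ has marginal value $(3/q-1)\rho^{-i}<0$. So all these layers are removed. From then on $s$ has marginal value at least $1-\theta$, and it stays.

For $i>j$, the set $K_i(t_i)$ contains no penalized pair, so it stays. For $i\le j$, write $t=t_i$. We have $t<P$, since at most $P-2$ calls came earlier and each raised the counter by at most one. The remaining part of $V_i$ is
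\[
K_i(t+1)\cup\{\gamma_t\}\cup Z_{t-1}.
\]
All its penalized pairs join $Y_t$ to $\{\gamma_t\}\cup Z_{t-1}$. Vertices of $Y_t$ have $\kappa\ge1$ throughout the call, so all of $K_i(t+1)$ stays. In the presence of $Y_t$, the guard $\gamma_t$ and the vertices of $Z_{t-1}$ have $\kappa<0$, so they are removed. The result is checkpoint $0$, with $t_1,\ldots,t_j$ increased by one.

(d) Each nonempty set reached has a sequence $(\sigma_0,\ldots,\sigma_{m+1})$ of the form $(1,\ldots,1,x,0,\ldots,0)$, with $\sigma_0=1$ and $\sigma_{m+1}=0$. Its backbone value is $(1-x)+x=1$. The controllers add at most $\theta$.
\end{proof}

\begin{theorem}\label{thm:tight}
There is an absolute constant $C$ such that, for every integer $m\ge1$ and $0<\epsilon\le1/4$,
\[
k\ge(Cmp/\epsilon)^m\quad\Longrightarrow\quad r(k,d)\le\frac{1+2\epsilon}{m+2}.
\]
The bound holds for MAX-CUT, with one fixed visiting order.
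\end{theorem}
\begin{proof}
Use one gadget with $q=4$ and $\rho=\lceil16128\,mp/\epsilon\rceil$. We will choose $P$ between $p$ and $36p$, so that $\theta\le\epsilon$. For large $C$ we have $k\ge5\rho^m$. Consequently $f(O)\ge m+2$ and $\ell\ge100\rho^{m-1}$. Take $\tau<\min\{\rho^{-m},\epsilon/k\}$, so that greedy makes a step in the gadget whenever one is possible.

A sweep from checkpoint $0$ to checkpoint $m$ takes $9\sum_{j=1}^mn_j\le45\rho^{m-1}$ rounds. A sweep that begins right after a call therefore ends before the next call. It remains to protect the first sweep, which begins after round $1+mP$.

If $m\ge2$, take $P=p$. Then $1+mP\le\rho^{m-1}$, so this sweep ends before round $\ell$. If $m=1$, the sweep takes $36$ rounds. In that case choose $P\in\{p,\ldots,p+35\}$ such that the remainder of $1+P$ modulo $\ell$ is at most $\ell-36$.

In both cases no stage is interrupted. By Lemma~\ref{lem:gadget}(d), the output has value at most $1+\theta+k\tau\le1+2\epsilon$.
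\end{proof}

Theorems~\ref{thm:guarantee} and~\ref{thm:tight} together give our main result.

\begin{corollary}\label{cor:main}
Let $k\to\infty$.
\begin{enumerate}
\item[(a)] If $m\ge1$ is a fixed integer and $k^{1/(m+1)}\ll d\ll k^{1/m}$, then
\[
\frac{1-e^{-(m+2)}}{m+2}-o(1)\le r(k,d)\le\frac1{m+2}+o(1).
\]
\item[(b)] If $d+1=k^{o(1)}$, then
\[
r(k,d)=(1+o(1))\,\frac{\ln((d+1)\ln k)}{\ln k}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We have $p\to\infty$, $k/\ell=(1+o(1))p$ and $\ell^{1/m}=o(p)$. Thus $\lambda=(1+o(1))p$ in Theorem~\ref{thm:guarantee}, which gives the lower bound. For the upper bound, take $\epsilon=Cmp/k^{1/m}=o(1)$ in Theorem~\ref{thm:tight}.

(b) Put $\Lambda=\ln(p\ln k)$ and $h=\ln k/\Lambda$. Both tend to infinity. For the upper bound, take $m=\lfloor h\rfloor$ and $\epsilon=C/\Lambda$. Then $(Cmp/\epsilon)^m\le(p\ln k)^h=k$, so Theorem~\ref{thm:tight} applies.

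For the lower bound, let $x=ph/\ln h$. Since $\ln h\le\Lambda$, we have $\ln x=\Lambda-\ln\Lambda-\ln\ln h=(1-o(1))\Lambda$. Take $m=\lceil\ln k/\ln x\rceil=(1+o(1))h$. Then $\ell^{1/m}\le x$ and $k/\ell\le2p$, so $\lambda/p\le3+h/\ln h$. Theorem~\ref{thm:guarantee} gives $r(k,d)\ge(1-o(1))/h$.
\end{proof}

\section{Arbitrary Schedules}\label{sec:any}

A well-timed call can interrupt a stage, and Lemma~\ref{lem:gadget} then says nothing. This section shows that good timing is nevertheless of limited use. We take many copies of the gadget at slightly different scales, so that a call can interrupt only one of them.

\begin{theorem}\label{thm:any}
There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer, $0<\epsilon\le1/4$, $p=d+1$, and $k\ge(Cmp/\epsilon)^{2m+1}$. Then there are a MAX-CUT instance and a fixed visiting order on which Algorithm~\ref{alg:greedy} obtains at most $\frac{1+3\epsilon}{m+2}f(O)$ for every schedule with at most $d$ calls.
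\end{theorem}
\begin{proof}
Let $b=\lceil3p(m+1)/\epsilon\rceil$, $q=4b$, $P=p$ and $\rho=\lceil112\,mpq/\epsilon\rceil$, so that $\theta\le\epsilon$. Take $b$ disjoint copies of the gadget. For $0\le i<b$, multiply all weights and biases of copy $i$ by $w_i=(1+1/b)^i<3$. Put $W=\sum_iw_i\ge b$ and $\tau=\epsilon/k$. Since $b=O(mp/\epsilon)$ and $\rho=O((mp/\epsilon)^2)$, we have $k\ge5b\rho^m$ for large $C$. Hence $f(O)\ge(m+2)W$.

The intervals $w_iI_j$ are pairwise disjoint. For equal $j$, this follows from $3/q<1/b$. For different $j$, it follows from $w_iI_j\subseteq[\rho^{-j},3\rho^{-j}]$ and $\rho>3$.

Fix a schedule. Restricted to one copy, the run is a sequence of steps and at most $P-1$ calls. Call a copy \emph{spoiled} once one of its stages has been interrupted. We claim that a call spoils at most one new copy.

Suppose instead that, at some call, two unspoiled copies $i$ and $i'$ are in the middle of stages $j$ and $j'$. Assume that copy $i$ began its stage first, with a step of gain $g\in w_iI_j$. Copy $i'$ began its stage later, with a step of gain $g'\in w_{i'}I_{j'}$. No call came between these two steps, since copy $i$ is unspoiled. Thus $g'\le g$. When the second step was taken, copy $i$ offered a step of some gain $g''\in w_iI_j$, so $g'\ge g''$. It follows that $g'\in w_iI_j$, which contradicts disjointness.

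At most $d$ copies are therefore spoiled. An unspoiled copy contributes at most $w_i(1+\theta)$, by Lemma~\ref{lem:gadget}(d). A spoiled copy contributes at most its total weight, which is at most $w_i(m+2+\theta)$. The output has value at most
\[
(1+\theta)W+3d(m+1)+k\tau\le(1+3\epsilon)W.\qedhere
\]
\end{proof}

The instance does not depend on the schedule, so the theorem also covers schedules chosen adaptively or at random. For fixed $m$, it shows that exceeding $1/(m+2)$ by a constant takes $\Omega(k^{1/(2m+1)})$ calls. For $d+1=k^{o(1)}$, take $m=\lfloor(h-1)/2\rfloor$ and $\epsilon=C/\Lambda$, in the notation of the proof of Corollary~\ref{cor:main}(b). The ratio is then at most $(2+o(1))\,r(k,d)$.

\section{Random Visiting Order}\label{sec:random}

In the preceding examples, \Del{} gains almost nothing although $\mu(S)$ is much larger than $f(S)$. This section shows that a random visiting order rules this out. Its expected gain makes up for the term $\mu(S)$ lost in Lemma~\ref{lem:sym}.

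\begin{lemma}\label{lem:random}
Run \Del{} on $S$ in a uniformly random order, and let $H$ be the expected value of its output. For every $x\ge0$,
\[
H-f(S)\ge x\,(\mu(S)-H)-\tfrac12x^2\mu(S).
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(S)=f(R)$ with $R\subseteq S$, and let $a=|S|$. The claim is trivial if $\mu=0$ or $a=0$. Let $S_i$ be the current set after $i<a$ visits. A visited element that was kept still has non-negative marginal value, by submodularity. The next element is uniform among the at most $a$ unvisited ones. Hence, conditioned on the past, the next visit gains in expectation at least
\[
\frac1a\sum_{u\in S_i\setminus R}\bigl(f(S_i-u)-f(S_i)\bigr)_+\ge\frac1a\bigl(f(S_i\cap R)-f(S_i)\bigr).
\]
Each element has been removed with probability at most $i/a$. Lemma~\ref{lem:sample}, applied to $X\mapsto f(R\setminus X)$, gives $\E[f(S_i\cap R)]\ge(1-i/a)\mu$. Moreover, all gains are non-negative and $\E[f(S_i)]\le H\le\mu$. Summing over $i$, we obtain
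\[
H-f(S)\ge\frac1a\sum_{i=0}^{a-1}\bigl((1-i/a)\mu-H\bigr)_+
\ge\int_0^1\bigl((1-t)\mu-H\bigr)_+\,dt=\frac{(\mu-H)^2}{2\mu}.
\]
The claim now follows from $(\mu-H-x\mu)^2\ge0$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $1\le d\le k$ and $D=\{\lfloor ik/d\rfloor:i\in[d]\}$. If every call uses an independent uniformly random order, then Algorithm~\ref{alg:greedy} has expected ratio at least $\frac12(1-e^{-2})-O(1/d)$. For $d=1$, the expected ratio is at least $1/6$.
\end{theorem}
\begin{proof}
The calls divide the rounds into $d$ phases. Let phase $i$ have $x_ik$ rounds. Then $\sum_ix_i=1$ and $x:=\max_ix_i\le2/d$. Let $T_i$ be the solution just before the $i$-th call, let $v_i$ be the expected value just after it, and let $v_0=f(\emptyset)$.

A round of phase $i$ starts from some $S\subseteq T_i$. By submodularity and Lemma~\ref{lem:sym}, its gain is at least
\begin{equation}\label{eq:round}
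\frac1k\sum_{o\in O}f(o\mid S)_+\ge\frac1k\sum_{o\in O}f(o\mid T_i)_+\ge\frac1k\bigl(f(O)-f(T_i)-\mu(T_i)\bigr).
\end{equation}
Summing over the phase and using $\E[f(T_i)]\le v_i$, we get
\[
\E[f(T_i)]-v_{i-1}\ge x_i\bigl(f(O)-v_i-\E[\mu(T_i)]\bigr).
\]
All subsets of $T_i$ are feasible, so $\mu(T_i)\le f(O)$. Lemma~\ref{lem:random} therefore gives
\[
v_i-\E[f(T_i)]\ge x_i\bigl(\E[\mu(T_i)]-v_i\bigr)-\tfrac12x_i^2f(O).
\]
When we add these two inequalities, $\mu(T_i)$ cancels. With $\Delta_i=(1-x/2)f(O)-2v_i$, we obtain $v_i-v_{i-1}\ge x_i\Delta_i$, that is, $(1+2x_i)\Delta_i\le\Delta_{i-1}$. Hence
\begin{equation}\label{eq:final}
v_d\ge\frac12\left(1-\frac x2\right)\left(1-\prod_{i=1}^d\frac1{1+2x_i}\right)f(O).
\end{equation}
For $d=1$, the right side is $f(O)/6$. In general, $\ln(1+2x_i)\ge2x_i-2x_i^2$ shows that the product is at most $e^{-2+4/d}$.
\end{proof}

\begin{corollary}
For $0<\epsilon<1/2$ and $k\ge1/\epsilon$, an expected ratio of $\frac12(1-e^{-2})-O(\epsilon)$ is attainable with $O(k/\epsilon+n\log\epsilon^{-1})$ value queries.
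\end{corollary}
\begin{proof}
Take $d=\lceil1/\epsilon\rceil$ in Theorem~\ref{thm:random}. As in \cite{MBKVK15,BFS15}, let each round search only among $\lceil\frac nk\ln\epsilon^{-1}\rceil$ independent uniform elements of $N$. This gives the stated number of queries.

The sample meets any given set of $j\le k$ elements with probability at least $1-\epsilon^{j/k}\ge(1-\epsilon)j/k$. Apply this to $\{o\in O:f(o\mid S)>t\}$ and integrate over $t\ge0$. The expected gain of the round is then at least $1-\epsilon$ times the left side of \eqref{eq:round}. So \eqref{eq:final} holds with each $x_i$ multiplied by $1-\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Symmetry alone gives greedy the ratio $(1+o(1))\ln\ln k/\ln k$. A constant ratio takes polynomially many deletion passes in the worst visiting order, and one pass in a random order. Two gaps remain. On each step of the staircase, our bounds differ by the factor $1-e^{-(m+2)}$, which exceeds $0.95$. For $d=k^{o(1)}$, we do not know whether an adaptive schedule can gain the factor of two that Theorem~\ref{thm:any} leaves open.

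\end{document}
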